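# A Tight Bound for Weighted Matching Algorithms that Decide One Vertex at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Path Growing Algorithm of Drake and Hougardy returns the heavier of two matchings. Each is built by visiting the vertices one by one and deciding irrevocably about the edges at a vertex before any further weight is read. We show that its performance ratio of 1/2 is best possible among all algorithms that work in this way, even if they choose the order of the vertices adaptively and at random and have unlimited time and memory. The bound holds on bipartite graphs. On graphs with $n$ vertices it remains valid if the heaviest of $2^{o(n)}$ such matchings is returned.

**Keywords.** approximation algorithms, lower bounds, maximum weight matching, online algorithms, randomized algorithms

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and nonnegative edge weights $w$. A *matching* is a set $M$ of pairwise disjoint edges, and $w(M)$ denotes the sum of their weights. We write $\mathrm{opt}(w)$ for the largest weight of a matching. A possibly randomized algorithm has *performance ratio* $c$ on $G$ if, for every $w$, it returns a matching of expected weight at least $c\cdot\mathrm{opt}(w)$.

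Preis [14] was the first to reach the ratio 1/2 in linear time. Drake and Hougardy [6] reached it with their much simpler *Path Growing Algorithm*. It picks the heaviest edge $\{x,y\}$ at the current vertex $x$, deletes $x$ and continues at $y$. When it gets stuck, it restarts at an arbitrary vertex. The picked edges go alternately into two matchings $M_1$ and $M_2$, and it is shown in [6] that $w(M_1)+w(M_2)\ge\mathrm{opt}(w)$.

Linear time alone does not limit the ratio, as Duan and Pettie [7] achieve $1-\varepsilon$ for every fixed $\varepsilon>0$. Their algorithm revises its matching many times. We ask how far one can get without any revision, and call an algorithm of the form shown in Figure 1 a *scanning algorithm*. The choices in lines 3 and 5 may depend on the whole graph $G$, on all weights read so far and on random bits. Time and memory are not restricted. One pass through the loop is called a *step*.

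```
Scanning Algorithm (G = (V,E) known, w hidden)
1  M := ∅
2  while some vertex is unscanned do begin
3      choose an unscanned vertex x and mark it as scanned
4      read the weights of all edges incident to x
5      do nothing, or add to M one edge {x,y} such that
           y is unscanned and M covers neither x nor y
6  end
7  return M
```

Figure 1: The general form of a scanning algorithm.

A *$K$-fold scanning algorithm* runs $K$ scanning algorithms separately on the same input and returns the heaviest result. The runs may share random bits, and each may use its own order. A single scan that builds $K$ matchings is a special case. Thus the Path Growing Algorithm is a deterministic 2-fold scanning algorithm. If a fair coin chooses between $M_1$ and $M_2$ in advance, it becomes a scanning algorithm with performance ratio 1/2.

Other scanning algorithms are the heavy edge heuristic used in graph partitioning [11], the $1/e$-competitive algorithm for bipartite secretary matching [12], and the modified randomized greedy algorithm of Aronson, Dyer, Frieze and Suen [1]. In online terminology, scanning is a *free order* model. Free order models were studied for matroids in [10] and for matchings under further constraints in [4].

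There are reasons to expect that randomization improves on 1/2. For weights in $\{0,1\}$ the algorithm of [1] does so. Tang, Wu and Zhang [15] exceed 1/2 with irrevocable decisions and arbitrary weights when the weights are known and only the existence of the edges is hidden.

The tight negative results known to us give the algorithm no control over the order. This applies to the bound 1/2 for adversarial edge arrivals [9], which holds even with preemption [3], and to the bound 5/12 for random vertex arrivals [8]. It also applies to the bound 1/2 of Ashlagi et al. [2] for weighted matching with deadlines. Their three vertex example offers a light edge and hides a heavy one behind it. The example carries over to scanning algorithms whose first vertex is fixed, but a randomized algorithm may find the heavy edge first. For randomized algorithms that choose their own order, the closest result we know is the bound 5/6 of Besser and Poloczek [5]. It concerns unweighted graphs and priority algorithms, which have more freedom in selecting the next vertex.

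We prove that the best performance ratio of a scanning algorithm is exactly 1/2. More generally, a $K$-fold scanning algorithm has worst case performance ratio at most

$$\frac12+O\!\left(\Big(\frac{\log\log\nu}{\log\nu}\Big)^{2}\right),\qquad\text{where } \nu=\frac{n}{1+\ln K}\to\infty ,$$

on bipartite graphs with $n$ vertices. So one random bit, or two matchings, give the ratio 1/2, while any constant improvement needs exponentially many matchings.

As in [2] and [9], the algorithm is left uncertain whether what it has seen continues. The new ingredient is a symmetric way of continuing an instance, which makes the argument independent of the scanning order. The passage from one run to $K$ runs follows the idea behind Mikkelsen's theorem [13] that sublinear advice is no better than randomization for repeatable online problems. We prove this step directly, because our algorithms may move freely between the copies of an instance.

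## 2 The Binomial Forest

Fix an integer $L\ge3$ and put

$$R=L^2,\qquad m=3R^{L},\qquad A=\sum_{j=1}^{L}j^2,\qquad Q=A\,R^{L+1}.$$

We define a probability distribution $\mathcal D$ on the weight functions of the complete bipartite graph $K_{m,m}$. The two sides of this graph are called *left* and *right*.

The building blocks are weighted binomial trees $B_1,\dots,B_L$, each with a *central edge*. The tree $B_1$ consists of its central edge, which has weight $R$. To obtain $B_{j+1}$, take two disjoint copies of $B_j$ and join an end of one central edge to an end of the other. The new edge has weight $R^{j+1}$ and is the central edge of $B_{j+1}$. Figure 2 shows $B_3$.

```
o --R-- o --R^2-- o ==R^3== o --R^2-- o --R-- o
                  |         |
                  R         R
                  |         |
                  o         o
```

Figure 2: The tree $B_3$ and its central edge.

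By induction, $B_j$ has a weight preserving automorphism that exchanges the ends of its central edge. Hence the choice of ends in the definition does not matter. This automorphism also exchanges the two color classes, so each class has $2^{j-1}$ vertices. The edges of $B_j$ other than the central one have total weight

$$\sum_{i=1}^{j-1}2^{j-i}R^i\le\frac{2R^j}{R-2}\le 3R^{j-1}. \tag{1}$$

For a vector $t=(t_1,\dots,t_L)$, let $W(t)$ be the set of weight functions on $K_{m,m}$ whose positive edges form a vertex disjoint union of $t_j$ copies of $B_j$, for $j=1,\dots,L$. All other edges have weight 0. The central edge of a component isomorphic to $B_j$ is called a *top edge of level $j$*.

To draw $w$ from $\mathcal D$, choose the numbers $t_j$ independently and uniformly from

$$\{T_j,\;T_j+1,\;\dots,\;T_j+R-1\},\qquad\text{where } T_j=j^2R^{L+1-j},$$

and then choose $w$ uniformly from $W(t)$. Since $T_j\ge R^2$, we have $t_j\le(1+1/R)T_j$, and therefore

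$$j^2R^{L+1}\le t_jR^j\le\Big(1+\frac1R\Big)j^2R^{L+1}. \tag{2}$$

The set $W(t)$ is not empty. Indeed, as $R\ge 9$, the number of vertices needed on each side is

$$\sum_{j=1}^L t_j2^{j-1}\le\frac{10}{9}R^L\sum_{j\ge1}j^2\Big(\frac29\Big)^{j-1}=\frac{990}{343}R^L<m .$$

The top edges form a matching, which has weight at least $Q$ by (2). By (1) and (2), all edges together weigh at most $(1+1/R)(1+3/R)Q\le 2Q$. So every $w$ in the support of $\mathcal D$ satisfies

$$Q\le \mathrm{opt}(w)\le 2Q. \tag{3}$$

We will need the following symmetry. Let $\Gamma$ be the group of all vertex permutations of $K_{m,m}$ that preserve both sides. For fixed $t$ and $j$, the group $\Gamma$ acts transitively on the pairs $(w,e)$ in which $w\in W(t)$ and $e$ is a top edge of level $j$. To see this, take two such pairs and assign isomorphic components to each other so that the two distinguished components correspond. Each isomorphism between components can be made to preserve the sides by composing it, if necessary, with the automorphism above. The numbers of unused vertices agree on each side, so these maps extend to an element of $\Gamma$.

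## 3 Randomization does not beat 1/2

**Theorem 1** *Let $L\ge3$ and let $w$ be drawn from $\mathcal D$. The matching $M$ returned by any scanning algorithm satisfies*

$$\mathbb E\,[w(M)]\le\Big(\frac12+\frac{15}{L^2}\Big)Q .$$

*In particular, no scanning algorithm has a performance ratio above $1/2+15/L^2$ on $K_{m,m}$, where $m=3L^{2L}$.*

**Proof.** The second statement follows from the first and (3). For the first we may fix the random bits, so assume that the algorithm is deterministic.

A top edge $e$ is *decided* in the first step in which one of its ends is scanned or becomes covered by $M$. Let $x$ be the vertex scanned in that step. We call $e$ *hit* if in that step the algorithm adds an edge $\{x,y\}$ whose unscanned end $y$ lies in $e$. The vertex $y$ is then the *victim* of $e$. A hit edge $e$ is *taken* if $x\in e$, and *blocked* otherwise. Two facts follow.

(a) A top edge belongs to the final matching if and only if it is taken. Indeed, before the step in which an edge is added, neither of its ends is scanned or covered.

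(b) Two different hit top edges are decided in different steps. Indeed, a step has at most one victim, and top edges are pairwise disjoint.

Draw $w$ from $\mathcal D$ and then a top edge of level $j$ uniformly. Let $g_j$, $b_j$ and $h_j=g_j+b_j$ be the probabilities that this edge is taken, blocked and hit. The main part of the proof is to show that hits on one level force blocked edges on the next:

$$b_{j+1}\ \ge\ \frac{h_j^2}{2}-\frac4R\qquad\text{for }1\le j<L. \tag{4}$$

*Joining two trees.* Draw $t$ and $w\in W(t)$ as in the definition of $\mathcal D$. Choose an ordered pair $(e,f)$ of distinct top edges of level $j$ uniformly. Let $e'$ be the edge between the left end of $e$ and the right end of $f$. Its ends lie in different components, so $w(e')=0$. Let $w'$ arise from $w$ by raising the weight of $e'$ to $R^{j+1}$. This merges two copies of $B_j$ into one copy of $B_{j+1}$ with top edge $e'$. Thus $w'\in W(t')$, where $t'$ arises from $t$ by subtracting 2 from $t_j$ and adding 1 to $t_{j+1}$. Let $p$ be the probability that $e'$ is blocked in the run on $w'$.

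*A lower bound on $p$.* Fix $w$ and the unordered pair $\{e,f\}$, and suppose that both edges are hit in the run on $w$. By (b), one of them is decided strictly before the other. Let this happen in step $\tau$, with scanned vertex $x$ and victim $y$. For exactly one of the two orderings of the pair, $y$ is an end of $e'$. Consider this ordering and write $e'=\{y,z\}$. Then $z$ belongs to the edge that is decided after step $\tau$.

In the run on $w$, neither $y$ nor $z$ is scanned in steps $1,\dots,\tau$, and neither is covered before step $\tau$. In particular the weight of $e'$ is not read in steps $1,\dots,\tau$. Since $w$ and $w'$ differ only on $e'$, the two runs agree up to and including step $\tau$. So the run on $w'$ also adds $\{x,y\}$ in step $\tau$, this step decides $e'$, and $x\notin e'$. Hence $e'$ is blocked.

Let $X$ be the number of top edges of level $j$ that are hit in the run on $w$. Then $\mathbb E[X/t_j]=h_j$. Using the argument just given, Jensen's inequality and $t_j\ge R^2$, we get

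$$p\ \ge\ \frac12\,\mathbb E\Big[\frac{X(X-1)}{t_j(t_j-1)}\Big]\ \ge\ \frac12\,\mathbb E\Big[\Big(\frac X{t_j}\Big)^2-\frac1{t_j}\Big]\ \ge\ \frac{h_j^2}2-\frac1R . \tag{5}$$

*An upper bound on $p$.* For a vector $s$, consider all pairs consisting of a weight function in $W(s)$ and one of its top edges of level $j+1$. Let $\beta(s)$ be the fraction of these pairs in which the edge is blocked. By definition, $b_{j+1}=\mathbb E[\beta(t)]$.

Given $t$, the distribution of $(w,e,f)$ is invariant under $\Gamma$, and hence so is the distribution of $(w',e')$. By the transitivity shown in Section 2, $(w',e')$ is uniformly distributed over all pairs belonging to $t'$. Therefore $p=\mathbb E[\beta(t')]$. Note that no symmetry of the algorithm is needed here.

The vectors $t$ and $t'$ are uniformly distributed on two boxes of equal size. Their intersection makes up a fraction $(1-2/R)(1-1/R)\ge1-3/R$ of each. As $0\le\beta\le1$, it follows that $p\le b_{j+1}+3/R$. Together with (5) this proves (4).

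*Summing over the levels.* We have $g_1\le h_1$, and (4) gives $g_{j+1}\le h_{j+1}-h_j^2/2+4/R$. Hence

$$\sum_{j=1}^L j^2g_j\ \le\ L^2h_L+\sum_{j=1}^{L-1}\Big(j^2h_j-\frac{(j+1)^2}{2}h_j^2\Big)+\frac{4A}R .$$

Maximizing over $h_j$ shows that the bracket is at most $j^4/(2(j+1)^2)$. This is at most $(j-1)^2/2+1$, because $j^4=(j-1)^2(j+1)^2+2j^2-1$. Using $h_L\le1$ and $A\ge L^3/3=LR/3$, we obtain

$$\begin{aligned}\sum_{j=1}^L j^2g_j\ &\le\ L^2+\frac{A-L^2-(L-1)^2}{2}+(L-1)+\frac{4A}R\\ &\le\ \frac A2+2L+\frac{4A}R\ \le\ \Big(\frac12+\frac{10}R\Big)A. \end{aligned}\tag{6}$$

Let $Y_j$ be the number of taken top edges of level $j$, so that $\mathbb E[Y_j/t_j]=g_j$. By (a), (1) and (2),

$$w(M)\ \le\ \sum_{j=1}^L t_jR^j\Big(\frac{Y_j}{t_j}+\frac3R\Big)\ \le\ \Big(1+\frac1R\Big)R^{L+1}\sum_{j=1}^L j^2\Big(\frac{Y_j}{t_j}+\frac3R\Big).$$

Taking expectations and using (6) and $R\ge9$ yields

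$$\mathbb E\,[w(M)]\le\Big(1+\frac1R\Big)\Big(\frac12+\frac{13}R\Big)Q\le\Big(\frac12+\frac{15}R\Big)Q .\qquad\square$$

## 4 Beating 1/2 takes exponentially many runs

**Theorem 2** *Let $L\ge3$, $K\ge1$ and $n\ge L^{8L}(1+\ln K)$ be integers. There is a bipartite graph with $n$ vertices and maximum degree $3L^{2L}$ on which no $K$-fold scanning algorithm has a performance ratio above $1/2+16/L^2$.*

**Proof.** The graph consists of $r=\lfloor n/(2m)\rfloor\ge n/(4m)$ disjoint copies of $K_{m,m}$, called *blocks*, and of isolated vertices. Draw the weights of each block independently from $\mathcal D$. By (3), $\mathrm{opt}(w)\ge rQ$. It suffices to bound the expected weight of the result for every fixed choice of the random bits, so assume that all $K$ algorithms are deterministic.

Consider one of them. The *state* of a block consists of its scanned vertices, the weights read in it and the edges chosen in it. For a state $\sigma$, consider all deterministic ways of completing the scan of this block alone, with its weights distributed as $\mathcal D$ conditioned on the values already read. Let $v(\sigma)$ be the largest expected weight of the final matching of the block. By (3), $0\le v(\sigma)\le2Q$.

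Let $Z_s$ be the sum of the values $v$ of all blocks after $s$ steps. Then $Z_n$ is the weight of the returned matching. The number $Z_0$ does not depend on the algorithm, and Theorem 1 gives

$$Z_0\le\Big(\frac12+\frac{15}{L^2}\Big)rQ. \tag{7}$$

Condition on everything read in the first $s$ steps. As the algorithm is deterministic, this event just prescribes the weights of the edges incident to a certain set of vertices. Under it, each block has the distribution $\mathcal D$ conditioned on the values read in that block. The next vertex $x$ is now fixed, and the decision in line 5 is a function of the weights read at $x$.

Step $s+1$ can change only the state of the block containing $x$. This step, followed by an optimal completion, is one of the ways considered in the definition of $v$. So the difference $D=Z_{s+1}-Z_s$ has conditional expectation at most 0, and $|D|\le2Q$. For $\lambda>0$, convexity gives

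$$e^{\lambda D}\le\cosh(2\lambda Q)+\frac{D}{2Q}\sinh(2\lambda Q).$$

Thus the conditional expectation of $e^{\lambda D}$ is at most $\cosh(2\lambda Q)\le e^{2\lambda^2Q^2}$. Applying this to all $n$ steps gives $\mathbb E\,[e^{\lambda(Z_n-Z_0)}]\le e^{2n\lambda^2Q^2}$.

Now let $M$ be the heaviest of the $K$ matchings. By Jensen's inequality, and by bounding a maximum by a sum,

$$e^{\lambda(\mathbb E[w(M)]-Z_0)}\le\mathbb E\,\big[e^{\lambda(w(M)-Z_0)}\big]\le K\,e^{2n\lambda^2Q^2}.$$

Taking logarithms, dividing by $\lambda$ and passing to the infimum over $\lambda>0$ yields $\mathbb E[w(M)]\le Z_0+2Q\sqrt{2n\ln K}$. Finally,

$$\frac{2Q\sqrt{2n\ln K}}{rQ}\le 8m\sqrt{\frac{2\ln K}{n}}\le 24\sqrt2\,L^{-2L}\le\frac1{L^2}.$$

Together with (7) this gives $\mathbb E[w(M)]\le(1/2+16/L^2)\,rQ$. $\square$

The bound stated in the introduction follows by choosing the largest $L$ with $L^{8L}\le\nu$, which is of order $\log\nu/\log\log\nu$. For graphs of bounded degree $\Delta$, exponentially many runs are also enough to find the optimum. Such a graph has at most $(\Delta+1)^n$ matchings, and each of them is the output of a scanning algorithm.

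## 5 Concluding remarks

The edges of weight 0 serve only to hide the forest. They can be given an arbitrarily small positive weight instead. If the algorithm learns of an edge only when it scans one of its ends, they can be deleted. In that model both theorems hold for forests of maximum degree $L$.

A scanning algorithm that receives $b$ bits of advice about $w$ is no better than the $2^b$-fold algorithm that tries every advice string. By Theorem 2, $o(n)$ bits of advice therefore give no constant improvement over 1/2. The forest of positive edges has at most $(n+1)^L$ isomorphism types. So for fixed $L$ and large $n$ the bound $1/2+16/L^2$ holds even if the algorithm is told this weighted forest up to isomorphism.

Drake and Hougardy suggest two kinds of postprocessing: computing an optimal matching on each grown path, and extending the result to a maximal matching. Both postpone decisions, so our theorems do not cover them. For the Path Growing Algorithm itself, an elementary example shows that they do not help in the worst case, however the start vertices are chosen.

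Take a cycle with $k$ edges of weight 1, and attach to each vertex a pendant edge of weight $1-\delta$, where $0<\delta<1/2$. Every run grows a single path, which contains all vertices of the cycle and at most two pendant edges. An optimal matching of this path has at most $k/2+1$ edges and misses at most one vertex of the path, so the extension adds at most one edge. The result weighs at most $k/2+2$, while the optimum is at least $(1-\delta)k$.

We leave open whether a different randomized rule for growing the paths during a scan, followed by this postprocessing, can beat 1/2. We also do not know whether the error term $(\log\log n/\log n)^2$ for a single run is of the right order.
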